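# Robustness Analysis of Gradient Flow for Overparameterized LQR Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much gradient error can be tolerated when a linear quadratic regulator (LQR) is learned by a linear feedforward neural network (LFFNN). An input-to-state stability (ISS) type property is known for plants with one state and one input. It is shown here to fail for every other plant, at every depth and width, and from every initialization. For unstable plants with at least two more states than inputs, arbitrarily small vanishing disturbances make the cost unbounded. The exact replacement is then found: errors below a nonincreasing envelope are tolerated if and only if the envelope is $O(t^{-1/2})$. For one hidden layer, the paper gives an explicit equation for the union, over all plants, of the center-stable manifolds of the saddles. Finally, it proves that a wide hidden layer rejects a generic constant bias of any size exactly, while in a narrow one an arbitrarily small bias can cause an error of fixed size.

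## 1 Introduction

In model-free control, the gradient of the cost is estimated from experiments and is never exact. A training method must therefore degrade gracefully under gradient errors. For the LQR problem optimized directly over the feedback matrix, this is well understood. Gradient methods converge globally [9, 15], and the gradient flow is ISS for small disturbances [5, 16].

De Oliveira, Siami and Sontag [8] studied the same problem with the feedback written as a LFFNN, $K=K_N\cdots K_1$. Extending results on linear regression [1, 4, 14], they obtained a conservation law, convergence of all solutions, and almost everywhere optimality for $N=2$. For one state and one input (the "vector case"), they also identified the center-stable manifold of the saddle and proved that small disturbances cause a small asymptotic excess cost. They left open a description of the center-stable manifolds in general, and the robustness theory expected to follow from it. The same robustness question was left open for matrix factorization in [7].

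Later work concerns exact gradients. It covers general analytic costs [6], exponential rates for the overparameterized LQR [18], and a sufficient condition on the initialization for exponential convergence with two layers [20]. General results on inexact gradient methods, such as [3], rely on coercivity or on bounded trajectories. Neither is available here, because disturbances break the conservation law that keeps the weights bounded.

This paper settles the robustness question. For $n$ states and $m$ inputs, the results are as follows.

1. If $mn\ge2$, the ISS-type property fails from every initialization, so keeping away from the center-stable manifolds cannot restore it. The tolerated errors are exactly those with an $O(t^{-1/2})$ envelope, whatever the depth (Theorem 1).
2. A network with one hidden layer converges to a saddle for some plant if and only if $K_1x=K_2^\top y$ for some unit vectors $x,y$ (Theorem 2).
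3. With at least $2(m+n)-1$ hidden neurons, a generic constant bias leaves no steady-state error, which the standard gradient flow cannot achieve. With at most $m+n-2$, the error need not shrink with the bias (Theorem 3).

Section 2 collects the background. Section 3 treats arbitrary depth, and Section 4 treats one hidden layer. Section 5 illustrates the failure mechanism, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2 Theoretical background

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the spectral norm. The infimum of the empty set is $+\infty$.

### 2.1 The LQR cost

A *plant* is a controllable system $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, together with weights $Q,R\succ0$. Let $\mathcal S$ be the set of $K\in\mathbb R^{m\times n}$ for which $A+BK$ is Hurwitz. For initial states with identity covariance, the cost of $u=Kx$ is
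$$J(K)=\operatorname{trace}\big((Q+K^\top RK)L\big),\qquad (A+BK)L+L(A+BK)^\top+I=0. \tag{1}$$
Write $G=\nabla J(K)$. We use four known properties.

- **(P1)** $J$ is rational on the open semialgebraic set $\mathcal S$ and has compact sublevel sets. It has a unique minimizer $K^*\neq0$, with cost $J^*>0$ [5, 15].
- **(P2)** $|G|\ge\xi(J-J^*)$ on $\mathcal S$, for a continuous strictly increasing $\xi$ with $\xi(0)=0$ [5].
- **(P3)** On each sublevel set, $|G|^2\ge\mu(J-J^*)$ for some $\mu>0$ [15].
- **(P4)** $|K|\le c_0J(K)$ on $\mathcal S$ for some $c_0$. This follows from (1), since $L\succeq I/(2\|A+BK\|)$.

### 2.2 Overparameterization and the disturbed gradient flow

A LFFNN is a tuple $\theta=(K_1,\dots,K_N)$ with $N\ge2$ and $K_i\in\mathbb R^{\kappa_i\times\kappa_{i-1}}$. Here $\kappa_0=n$, $\kappa_N=m$, and all hidden widths are at least $\max(m,n)$. Put $K_{j:i}=K_j\cdots K_i$, with empty products equal to $I$, and put $K=K_{N:1}$. The cost $\mathcal L(\theta)=J(K)$ is defined on $\mathcal K=\{\theta: K\in\mathcal S\}$. Its gradient has components
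$$\nabla_i=K_{N:i+1}^\top\,G\,K_{i-1:1}^\top. \tag{2}$$

The *disturbed gradient flow* is
$$\dot\theta=-\nabla\mathcal L(\theta)+w(t),\qquad\theta(0)=\theta_0\in\mathcal K, \tag{3}$$
with $w$ measurable and locally bounded. Along its solutions,
$$\dot{\mathcal L}\le-|\nabla\mathcal L|^2+|\nabla\mathcal L||w|\le\min\Big\{\tfrac14|w|^2,\ \tfrac12|w|^2-\tfrac12|\nabla\mathcal L|^2\Big\}. \tag{4}$$
On bounded time intervals, the cost is therefore bounded and $\dot\theta$ is square integrable. Hence solutions exist, and stay in $\mathcal K$, for all $t\ge0$.

The flow with $w=0$ is called *nominal*. It conserves the matrices $\mathcal C_i=K_iK_i^\top-K_{i+1}^\top K_{i+1}$ for $0<i<N$ [8]. Moreover, for some constant $c_1$,
$$|\theta|^2\le c_1\Big(\sum_i|\mathcal C_i|+|K|^{2/N}\Big). \tag{5}$$
Indeed, both sides are homogeneous of degree two. If all $\mathcal C_i=0$, then $KK^\top=(K_NK_N^\top)^N$ and all $|K_i|$ agree, so the right side vanishes only at $\theta=0$.

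Nominal solutions are thus precompact in $\mathcal K$. By Łojasiewicz's theorem [13], they have finite length and converge to critical points. Let $\mathcal A$ be the set of initializations whose nominal limit satisfies $K=K^*$.

## 3 Robustness of feedback design through LFFNNs

### 3.1 The exact disturbance margin

**Definition 1.** An *envelope* is a nonincreasing function $\rho:[0,\infty)\to(0,\infty)$. An initialization $\theta_0$ is *$\rho$-robust* if for every $\epsilon>0$ there is $\delta>0$ such that
$$|w(t)|\le\delta\rho(t)\ \text{ for all }t\quad\Longrightarrow\quad\limsup_{t\to\infty}J(K(t))\le J^*+\epsilon .$$

For $\rho\equiv1$, this is the property proved for the vector case in [8, Proposition 4]. Only points of $\mathcal A$ can be $\rho$-robust. The following is the main result.

**Theorem 1.** *Consider any plant with $mn\ge2$, any depth $N\ge2$, any hidden widths, and any envelope $\rho$.*

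*(a) If $\sup_t\sqrt t\,\rho(t)<\infty$, every $\theta_0\in\mathcal A$ is $\rho$-robust.*

*(b) If $\sup_t\sqrt t\,\rho(t)=\infty$, no initialization is $\rho$-robust. In fact, there is $\bar J\in(J^*,\infty]$, depending only on the plant, such that for every $\theta_0\in\mathcal K$ and every $\delta>0$, some disturbance with $|w|\le\delta\rho$ gives*
$$\limsup_{t\to\infty}J(K(t))\ge\bar J .$$

*(c) If $m<n$, one may take*
$$\bar J=\sup_{\dim X=n-m}\ \inf\{J(K):K\in\mathcal S,\ KX=0\}, \tag{6}$$
*where $X$ ranges over subspaces of $\mathbb R^n$. In particular, $\bar J=\infty$ if $m\le n-2$ and $A$ is not Hurwitz, or if $m<n$ and $A$ has a real nonnegative eigenvalue.*

Formula (6) is the optimal cost of static output feedback with the worst possible choice of $m$ sensors. When it is infinite, an arbitrarily small disturbance drives the gain out of every compact subset of $\mathcal S$, even if the network starts at the optimum.

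Taking $\rho(t)=(1+t)^{-1/2}\log(e^2+t)$ shows that this disturbance can tend to zero and have arbitrarily small $L^p$ norm, for any given $p>2$. The exponent is sharp: by (4), a disturbance in $L^2$ raises the cost by at most $\|w\|_{L^2}^2/4$.

The theorem rests on two matching estimates. The first says that the restoring force decays no faster than $1/|\theta|$.

**Lemma 1.** *On $\mathcal K$,*
$$|\theta|\,|\nabla\mathcal L(\theta)|\ge|K^\top G|+|GK^\top|. \tag{7}$$
*The cost $J$ takes finitely many values on the set where the right side vanishes.*

Let $J_1$ be the smallest of these values above $J^*$, with $J_1=\infty$ if there is none. Every non-optimal critical point of $\mathcal L$ has cost at least $J_1$. Inequality (7) is a Malgrange condition in the sense of [12]. The second estimate says that a disturbance can always steer the network to a place where the restoring force is this weak.

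**Proposition 1.** *Let $mn\ge2$. There is $\bar J>J^*$, depending only on the plant and given by (6) if $m<n$, with the following property. For every $\theta_0\in\mathcal K$ and $c<\bar J$ there is $T>0$ such that, for every $\delta\in(0,1]$, some disturbance with $|w|\le\delta$ gives $J(K(t))\ge c$ at a time $t\le T/\delta^2$.*

By (4), reaching the level $c$ takes time at least $4(c-\mathcal L(\theta_0))/\delta^2$. So for $\mathcal L(\theta_0)<c<\bar J$, the worst-case time to reach it has exact order $\delta^{-2}$.

### 3.2 Recovering robustness from the conservation law

By (7), the failure requires large weights. By (5), large weights at bounded cost require the $\mathcal C_i$ to drift. This suggests two remedies.

**Corollary 1.** *Let $\theta_0\in\mathcal A$ and $\epsilon>0$. There is $\delta>0$ such that $\limsup_{t\to\infty} J(K(t))\le J^*+\epsilon$ in each of the following cases.*

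*(i) The only error is that $G$ is replaced in (2) by $G+e(t)$, with $|e|\le\delta$.*

*(ii) The disturbance satisfies $|w|\le\delta$, and the flow is modified to*
$$\dot\theta=-\nabla\mathcal L-\nabla\Psi+w,\qquad\Psi(\theta)=\tfrac14\sum_i|\mathcal C_i(\theta)-\mathcal C_i(\theta_0)|^2 .$$

Case (i) corresponds to estimating the gradient with respect to the product $K$ and backpropagating it exactly. Estimating the derivatives weight by weight, as in [8, Section 5.3], leads to (3) instead. In (ii), $\Psi$ is the balancing regularizer of [17], centered at the initial imbalance. It leaves the nominal trajectory unchanged, so any acceleration due to imbalance is retained.

## 4 Analysis of the case with one hidden layer

Now let $N=2$ and $\kappa=\kappa_1$. Identify $\theta$ with the matrix $Z$ below, and set
$$Z=\begin{bmatrix}K_1^\top\\K_2\end{bmatrix}\in\mathbb R^{(n+m)\times\kappa},\qquad\hat G=\begin{bmatrix}0&G^\top\\G&0\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix}.$$
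Then (3) reads $\dot Z=-\hat GZ+w$. Any matrix $U$ of the size of $Z$ is split in the same way into $U_1\in\mathbb R^{\kappa\times n}$ and $U_2\in\mathbb R^{m\times\kappa}$.

### 4.1 The center-stable manifolds of the saddles

In a model-free problem, the initialization is chosen without knowing the plant. The relevant set is then the union, over all plants, of the initializations attracted to saddles. Define
$$d(Z)=\min_{|x|=|y|=1}|K_1x-K_2^\top y| .$$

**Theorem 2.** *Consider the nominal flow with $N=2$, started at $Z_0$.*

*(a) If $d(Z_0)>0$, then $K(t)\to K^*$ for every plant that $Z_0$ stabilizes.*

*(b) If $d(Z_0)=0$, there is a plant stabilized by $Z_0$ for which the solution converges to a non-optimal critical point.*

*(c) The set $\{d=0\}$ has measure zero if $\kappa\ge m+n-1$, and has nonempty interior otherwise.*

In the vector case, $d=0$ means $K_1=\pm K_2^\top$. This is the condition of [8, Proposition 2], taken for both signs of $B$.

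Part (a) is essentially due to Zhang and Peyré [20]. They assume $ZZ^\top\succeq a\Lambda$ for some $a\ne0$, which follows from $d>0$ by Finsler's lemma. They also give examples where their condition fails. The contribution here is the converse (b), which holds at every point of $\{d=0\}$.

### 4.2 Constant biases

The disturbance in Theorem 1(b) is time-varying and tailored to the plant. The simplest systematic error is instead a constant bias $w\equiv U\neq0$. The standard flow $\dot K=-G+U$ cannot converge to $K^*$, but its error is small when $U$ is small. A LFFNN can do either much better or much worse.

**Theorem 3.** *Let $N=2$ and $w\equiv U$.*

*(a) Suppose $\kappa\ge2(m+n)-1$. For almost every $U$, with no restriction on its size, and almost every $Z_0$, every plant stabilized by $Z_0$ satisfies*
$$J(K(t))-J^*=O(t^{-2}).$$

*(b) Suppose $\max(m,n)\le\kappa\le m+n-2$. For every plant there are $c>0$, a nonempty open set $\mathcal O\subset\mathcal A$, and a nonempty open subset $\mathcal U$ of the unit sphere such that*
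$$\limsup_{t\to\infty}J(K(t))\ge J^*+c$$
*whenever $Z_0\in\mathcal O$, $0<|U|\le1$ and $U/|U|\in\mathcal U$.*

In both cases the weights integrate the bias and grow linearly in time. In (a), they amplify every component of $G$ without bound, and the bias is rejected. In (b), some components of $G$ are not amplified, and the gain is pushed toward a subspace determined by the direction of the bias.

**Remark 1.** Apart from the statement about eigenvalues of $A$, the proofs of Theorems 1 and 3 use only (P1)–(P4). They therefore apply to $J(K)=1+\frac12|K-K^*|^2$ with $K^*\ne0$, which is the matrix factorization problem of [7].

## 5 A simple example

Take the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with $Q=I$ and $R=1$, so that $K^*=-(1,\sqrt3)$. Let one hidden neuron be active, with incoming weights $s(\cos\phi,\sin\phi)$ and outgoing weight $-k/s$. Then $K=-k(\cos\phi,\sin\phi)$. The optimum is $k=2$, $\phi=\pi/3$, for any $s>0$.

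A disturbance of size $\delta$ can increase $s$ at a rate of order $\delta$, since the gradient vanishes along this direction. By (2), the gradient with respect to the incoming weights has norm $k|G|/s$. After a time of order $\delta^{-2}$, this is below $\delta/2$ on any prescribed sublevel set. The disturbance then controls $\phi$, and turns it toward $\pi/2$ in a further time of order $s/\delta\sim\delta^{-2}$.

For $K=-(k_1,k_2)$ with $k_1,k_2>0$, equation (1) gives
$$J\ge L_{11}=\frac{1+k_1+k_2^2}{2k_1k_2}\ge\tfrac12\tan\phi .$$
Hence the solution leaves the sublevel set, whatever the outgoing weight does. During the whole first phase the cost is exactly optimal, so monitoring it gives no warning.

## 6 Conclusions

This paper showed that the ISS-type property of the vector case extends to no larger plant, and that the true margin of the overparameterized gradient flow decays as $t^{-1/2}$ at every depth. The cause is a drift of the conserved quantities, and preventing that drift restores a constant margin. For one hidden layer, the function $d$ identifies exactly the initializations that are safe for all plants, and sufficient width gives exact rejection of constant biases.

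Some questions remain. Theorem 3 does not decide the widths $m+n-1\le\kappa\le2(m+n)-2$, so it locates the transition only within a factor of about two. Theorem 2 describes the union of the center-stable manifolds over all plants, and not the manifold of one fixed plant. Finally, the growing weights in Theorem 3(a) make the flow stiff, so its discretization requires a separate analysis.

## Appendix A. Proofs for arbitrary depth

**Proof of Lemma 1.** By (2), $K_1^\top\nabla_1=K^\top G$ and $\nabla_NK_N^\top=GK^\top$. The Cauchy–Schwarz inequality gives (7).

The manifold of matrices with the same rank as $K$ has tangent space $\{K\Omega+\Omega'K\}$ at $K$, with $\Omega,\Omega'$ arbitrary square matrices. So $K^\top G=0$ and $GK^\top=0$ say that $K$ is critical for the restriction of $J$ to that manifold. A smooth semialgebraic function on a semialgebraic manifold has finitely many critical values [2], and there are finitely many ranks. ∎

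For invertible $g_1,\dots,g_{N-1}$, with $g_0=I$ and $g_N=I$, call $K_i\mapsto g_iK_ig_{i-1}^{-1}$ a *change of hidden bases*. It preserves $K$ and maps critical points to critical points. If the $g_i$ are orthogonal, it also preserves the form of (3) and the norm of $w$.

Say that $\theta$ is *supported* on subspaces $H_i\subset\mathbb R^{\kappa_i}$, $0<i<N$, if $K_i=\Pi_iK_i\Pi_{i-1}$ for all $i$. Here $\Pi_i$ is the orthogonal projector onto $H_i$, and $\Pi_0,\Pi_N$ are identities. By (2), the gradient is then supported on the same subspaces. If $w$ is too, (3) reduces to the flow of a network with hidden spaces $H_i$.

**Lemma 2.** *Every critical point, with product of rank $r$, is joined by a polygonal path of critical points with the same product to a network supported on subspaces of dimension $r$.*

**Proof.** This is a Kalman decomposition of the network. Split each hidden space into $R_i=\operatorname{range}K_{i:1}$ and its orthogonal complement. Then
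$$K_1=\begin{bmatrix}a_1\\0\end{bmatrix},\qquad K_i=\begin{bmatrix}a_i&b_i\\0&d_i\end{bmatrix}\ (1<i<N),\qquad K_N=\begin{bmatrix}a_N&b_N\end{bmatrix}.$$
The change of bases $g_i=\operatorname{diag}(I,\tau^{-1}I)$ multiplies every $b_i$ by $\tau$ and changes nothing else. These points are critical for $\tau\in(0,1]$, and by continuity for $\tau=0$. Once all $b_i=0$, the product and the gradient do not depend on the $d_i$, which can then be scaled to zero. The network is now supported on the $R_i$.

Apply the same two steps to the transpose of this reduced network, using $H_i=\operatorname{range}K_{N:i+1}^\top\subset R_i$. The products $K_{N:i+1}$ are unchanged and are injective on $H_i$. The products $K_{i:1}$ become $\Pi_iK_{i:1}$ and map onto $H_i$. Hence $\dim H_i=r$. ∎

**Proof of Proposition 1.**

*Step 0: the level $\bar J$.* By (P1), the infimum of $J$ over a closed set of matrices not containing $K^*$ exceeds $J^*$. If $m<n$, use (6), which exceeds $J^*$ because $K^*\ne0$. Given $c<\bar J$, fix a subspace $X$ for which the infimum in (6) exceeds $c$.

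If $m\ge n$, then $m\ge2$, and we put $\bar J=\min(J_1,J_2)$, with $J_2>J^*$ defined as follows.

- If $\operatorname{rank}K^*<n$, fix a line $X\not\subset\ker K^*$ and let $J_2=\inf\{J(K):KX=0\}$.
- If $\operatorname{rank}K^*=n$, fix unit vectors $x\in\mathbb R^n$ and $y_1\perp K^*x$, and let $J_2=\inf\{J(K):Kx\in\mathbb Ry_1\}$.

The construction stops as soon as $J\ge c$, so we may assume $J<c$ throughout. Then $K$ and $G$ are bounded. All constants below are independent of $\delta$ and of the scale $s$ introduced later. A disturbance given in feedback form is understood as the function of time that it produces along the solution.

*Step 1: reaching a narrow critical network.* The nominal trajectory has finite length $\ell$. With $w=-\delta\nabla\mathcal L/|\nabla\mathcal L|$, the solution follows the same curve at speed at least $\delta$. It reaches the critical endpoint by time $\ell/\delta$.

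A path of critical points can be followed at speed $\delta$ by taking $w=\dot\theta$. By Lemma 2, after a total time $O(1/\delta)$ we are at a critical network whose hidden widths may be taken equal to $r=\operatorname{rank}K$.

If $m<n$, then $r\le m$, and $r\geq1$ because $J<c$ excludes $KX=0$. If $m\ge n$, then $J<c<J_1$ forces $K=K^*$. Thus one of the following two cases applies.

*Step 2a: the case $1\le r<n$, with $\dim X\le n-r$.* The matrix $K_1$ has full row rank. Write $K_1=SO^\top$, with $S\succ0$ and $O^\top O=I_r$. Move along the changes of bases $g_1=S^{-\tau}$, $\tau\in[0,1]$, and then along scalar ones, until $K_1=sO^\top$ with $s\ge1$. This path of critical points has length $O(s)$.

Choose a smooth path $O(\tau)$, $\tau\in[0,1]$, of matrices with orthonormal columns, with $O(0)=O$ and $O(1)^\top X=0$. Impose $K_1=sO(\tau(t))^\top$ by disturbing only the first layer:
$$w_1=\nabla_1+s\,\dot\tau\,O'(\tau)^\top .$$
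Since $K=sK_{N:2}O(\tau)^\top$, we have $K_{N:2}=KO(\tau)/s$. Hence $|\nabla_1|\le|K^\top G|/s$, whatever the other layers do. For some constant $M\ge1$, therefore,
$$|w|\le M/s+Ms\,\dot\tau. \tag{8}$$

Take $s=2M/\delta$ and $\dot\tau=\delta^2/(4M^2)$, so that $|w|\le\delta$. By (4), the solution continues to exist as long as $J<c$. It would reach $\tau=1$ after a total time $O(\delta^{-2})$. At that point $KX=0$, which is incompatible with $J<c$. So the level $c$ has been reached by then.

*Step 2b: the case $r=n\le m$, with $K=K^*$.* Complete $x$ to an orthogonal matrix $[O\ \ x]$, with $O$ empty if $n=1$. Consider the networks
$$K_1=\dots=K_{N-2}=sI,\qquad K_{N-1}=\begin{bmatrix}sO^\top\\s^{1-N}z^\top\end{bmatrix},\qquad K_N=\begin{bmatrix}s^{1-N}P&sy\end{bmatrix}, \tag{9}$$
where $|y|=1$. Their product is $K=PO^\top+yz^\top$. For $P=K^*O$, $y=K^*x/|K^*x|$ and $z=|K^*x|\,x$, it equals $K^*$ for every $s$.

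In any width-$n$ factorization of $K^*$, the first $N-1$ factors are invertible. So the current network differs from this instance of (9), with $s=1$, by a change of hidden bases. Write $g_i=\Omega_iS_i$, with $\Omega_i$ orthogonal and $S_i\succ0$. Follow the path $S_i^\tau$, $\tau\in[0,1]$, and regard $\Omega_i$ as a change of coordinates. Then increase $s$. The whole path consists of optimal networks and has length $O(s)$.

Now use $w$ to hold the blocks $sI$ and $sO^\top$ fixed, and to move $y=y(\tau)$ along a quarter circle to $y_1$. Leave the blocks containing $P$ and $z$ undisturbed. By (2),
$$\dot P=-s^{2N-2}GO,\qquad\dot z=-s^{2N-2}G^\top y .$$
In the derivative of $\Delta=y^\top P-z^\top O$, these terms cancel, leaving $d\Delta/d\tau=y'(\tau)^\top P$. Also,
$$z^\top O=\tfrac12(y^\top KO-\Delta),\qquad z^\top x=y^\top Kx,\qquad P=KO-yz^\top O .$$
Thus $|P|+|z|\le C(|K|+|\Delta|)$. Grönwall's inequality on $\tau\in[0,1]$ bounds $P$ and $z$ independently of $s$ and $\delta$.

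The gradients with respect to the blocks $sI$, $sO^\top$ and $sy$ are $K^\top G/s$, $P^\top G/s$ and $Gz/s$, respectively. So (8) holds again, and we choose $s$ and $\dot\tau$ as before. At $\tau=1$ we would have $Kx\in\mathbb Ry_1$, which is incompatible with $J<c$. ∎

**Proof of Theorem 1.**

*(a)* Since $\rho(t)\le C/\sqrt{1+t}$, it suffices to treat $|w|\le\delta/\sqrt{1+t}$ with $\delta\le1$. We may assume $J^*+\epsilon<J_1$. On the compact band
$$\{K:\ J^*+\epsilon/2\le J(K)\le J^*+\epsilon\},$$
the right side of (7) is at least some $\gamma>0$.

Choose $t_0$ at which the nominal cost is below $J^*+\epsilon/2$. For small $\delta$, continuous dependence gives the same for every disturbed solution, together with a bound $|\theta(t_0)|\le r_0$. For as long afterwards as $J\le J^*+\epsilon$,
$$\tfrac12\tfrac{d}{dt}|\theta|^2=-N\langle G,K\rangle+\langle\theta,w\rangle\le M+|\theta||w|,$$
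with $M$ independent of $\delta$. By comparison,
$$|\theta(t)|\le\sqrt{r_0^2+2Mt}+\int_0^t|w|\le r_1\sqrt{1+t},$$
with $r_1$ independent of $\delta$. If also $\delta\le\gamma/r_1$, then (7) gives $|\nabla\mathcal L|\ge|w|$ whenever $K$ is in the band. By (4), $\dot{\mathcal L}\le0$ at almost all such times, so the cost never crosses the band.

*(b)* Take levels $c_k\uparrow\bar J$ with $c_k<\bar J$. Suppose $w$ has been constructed up to time $t_k$, starting with $t_0=0$. Let $T_k$ be given by Proposition 1 for $\theta(t_k)$ and $c_k$. Since $\limsup_{t\to\infty}t\rho(t)^2=\infty$, we can choose
$$t_{k+1}\ge\max(2t_k+1,\,2T_k)\quad\text{with}\quad\delta^2\rho(t_{k+1})^2\,t_{k+1}\ge2T_k .$$
Apply Proposition 1 with the bound $\sqrt{2T_k/t_{k+1}}$. This bound is at most $1$, and at most $\delta\rho(t)$ on $[t_k,t_{k+1}]$. The level $c_k$ is reached by time $t_k+t_{k+1}/2\le t_{k+1}$. Set $w=0$ for the rest of the interval and repeat.

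*(c)* Formula (6) is part of Proposition 1. Under either hypothesis on $A$, there is a real invariant subspace of dimension at most $n-m$ that carries an eigenvalue with nonnegative real part. If $X$ contains this subspace and $KX=0$, then $A+BK$ has the same eigenvalue. The infimum in (6) is then over the empty set. ∎

**Proof of Corollary 1.** We repeat the proof of Theorem 1(a) with a constant bound on $|\theta|$, valid while $J\le J^*+\epsilon$.

In (i), the $\mathcal C_i$ are still conserved, because $\nabla_iK_i^\top=K_{i+1}^\top\nabla_{i+1}$ holds with any matrix in place of $G$. So (5) bounds $\theta$, and the induced disturbance satisfies $|w|\le C|e|$.

In (ii), the conservation law says that $\langle\nabla\Psi,\nabla\mathcal L\rangle=0$, so (4) still holds. Furthermore,
$$\langle\nabla\Psi,\theta\rangle=\sum_i\langle\mathcal C_i-\mathcal C_i(\theta_0),\mathcal C_i\rangle\ge c'|\theta|^4-C$$
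for some $c'>0$, by (5) and the boundedness of $K$. Thus $\frac12\frac d{dt}|\theta|^2\le C+|\theta|-c'|\theta|^4$ for $\delta\le1$, which bounds $\theta$.

In both cases, (7) gives $|\nabla\mathcal L|\ge|w|$ on the band when $\delta$ is small. ∎

## Appendix B. Proofs for one hidden layer

The function $d$ makes sense for any number of columns of $Z$. The invariance in the next lemma is from [20].

**Lemma 3.** *Let $\dot Z=-\hat G(t)Z$, with $G(t)$ continuous and $d(Z(0))>0$. There is $a\ne0$ such that $ZZ^\top\succeq a\Lambda$ for all $t$. In particular, $K_1^\top K_1\succeq|a|I$ for all $t$, or $K_2K_2^\top\succeq|a|I$ for all $t$.*

**Proof.** The condition $d>0$ says that $\nu^\top ZZ^\top\nu>0$ whenever $\nu\ne0$ and $\nu^\top\Lambda\nu=0$. Finsler's lemma [10] then gives a real $a$ with $M=ZZ^\top-a\Lambda\succ0$ at $t=0$. This condition is open, so we may take $a\ne0$. Since $\hat G\Lambda+\Lambda\hat G=0$, we have $\dot M=-\hat GM-M\hat G$. Hence $M(t)$ is congruent to $M(0)$. ∎

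**Proof of Theorem 2.**

*(a)* By Lemma 3, $|\nabla\mathcal L|^2\ge|a||G|^2$ along the solution. Its limit therefore has $G=0$, and (P2) applies.

*(b)* We use a shooting argument in the manner of Ważewski [19], with the plant as the parameter. Let $\mathbb M$ be the product of the unit spheres of $\mathbb R^n$ and $\mathbb R^m$. Choose $p_0=(x_0,y_0)\in\mathbb M$ with $K_1(0)x_0=K_2(0)^\top y_0$, and a matrix $A_0$ for which $x_0$ is a cyclic vector. For small $\eta>0$, put
$$\sigma=\eta^{-4},\qquad\mathcal B=\{p\in\mathbb M:|p-p_0|\le\eta\}.$$
For $p=(x,y)\in\mathcal B$ and $\beta>0$, take
$$A=-I+\beta^2A_0,\qquad B=\beta xy^\top,\qquad Q=(2\sigma/\beta)I,\qquad R=I .$$
These plants are controllable when $\eta$ is small.

For bounded $K$, equation (1) gives $L=\frac12I+\frac\beta4(xy^\top K+K^\top yx^\top)+O(\beta^2)$. Hence
$$J(K)=n\sigma/\beta+\sigma\,y^\top Kx+\tfrac12|K|^2+O(\beta). \tag{10}$$
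Given $\eta$, fix $\beta$ so small that, for all $p\in\mathcal B$, every gain with $|K|\le\sigma$ is stabilizing, and the remainder in (10) and its gradient are at most $1$ there. For small $\eta$, this ball contains $K(0)$ in its interior.

Along the nominal solution for the plant $p$, solve $\dot\nu=\hat G\nu$ with $\nu(0)=(x_0,-y_0)$. Both $Z^\top\nu$ and $\nu^\top\Lambda\nu$ are constant, hence zero. So $\nu$ is a positive multiple of $(\tilde x,-\tilde y)$ for a curve $\tilde p(t)=(\tilde x,\tilde y)$ in $\mathbb M$, and
$$K_1\tilde x=K_2^\top\tilde y,\qquad\dot{\tilde x}=-(I-\tilde x\tilde x^\top)G^\top\tilde y,\qquad\dot{\tilde y}=-(I-\tilde y\tilde y^\top)G\tilde x .$$

Let $\tau(p)\in[0,\infty]$ be the first time at which $|\tilde p-p|=\eta$. Below, $C$ denotes constants depending only on $Z_0$. For $t\le\tau(p)$, the first identity above and (5) give
$$y^\top Kx=\langle K_2^\top y,K_1x\rangle\ge-\tfrac14|K_1x-K_2^\top y|^2\ge-\tfrac14\eta^2|Z|^2\ge-C\eta^2(1+|K|).$$
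The cost is nonincreasing. So, while $|K|\le\sigma$, (10) yields $|K|^2\le C\sigma\eta^2|K|+C\sigma$, and thus $|K|\le C\eta^2\sigma$. For small $\eta$, the bound $|K|=\sigma$ is therefore not reached, and
$$|G-\sigma yx^\top|\le C\eta^2\sigma\qquad\text{for }t\le\tau(p). \tag{11}$$

Put $a=x^\top\tilde x$ and $b=y^\top\tilde y$, so that $|\tilde p-p|^2=4-2a-2b$. If $\tau(p)$ is finite, then at that time $a,b\ge\frac12$ and $1-a^2,\,1-b^2\le\eta^2$. By (11),
$$\tfrac d{dt}|\tilde p-p|^2\ge2\sigma\big[b(1-a^2)+a(1-b^2)\big]-C\eta^3\sigma\ge\tfrac12\sigma\eta^2-C\eta^3\sigma>0$$
for small $\eta$. Every exit is thus transversal.

Suppose $\tau(p)<\infty$ for all $p\in\mathcal B$. This is impossible if $m=n=1$, since $\tilde p$ is then constant and $\mathcal B=\{p_0\}$. Otherwise, transversality makes $\tau$ continuous, and $\tau=0$ on $\partial\mathcal B$. Let $\pi$ be the orthogonal projection onto the tangent space of $\mathbb M$ at $p_0$. For small $\eta$, it is injective on the points of $\mathbb M$ within $2\eta$ of $p_0$. Hence
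$$f(p)=\pi\big(p-\tilde p(\tau(p))\big)$$
has no zero in $\mathcal B$. But in the chart $p\mapsto\pi(p-p_0)$, the map $f$ is continuous on a compact neighborhood of $0$ and is the identity on its boundary. By the Brouwer degree it has a zero, a contradiction.

So $\tau(p)=\infty$ for some $p$. For that plant, (11) keeps $G$ away from zero for all time, and the limit is not optimal.

*(c)* For each $(x,y)\in\mathbb M$, the equation $K_1x=K_2^\top y$ defines a subspace of codimension $\kappa$. Since $\dim\mathbb M=m+n-2$, the union of these subspaces has positive codimension when $\kappa\ge m+n-1$.

If $\kappa\le m+n-2$, take $Z$ of full column rank whose first and last rows vanish. Then $\Lambda$ is indefinite on $\ker Z^\top$, and this persists for nearby $Z$. All these kernels contain a nonzero $\nu$ with $\nu^\top\Lambda\nu=0$, so $d=0$ near $Z$. ∎

For the rest of the appendix, $\dot Z=-\hat GZ+U$ with $\delta=|U|>0$, and $\tilde{\mathcal L}=\mathcal L-J^*$. The next lemma replaces the conservation law by a monotone quantity. It is modeled on the control functions of [11].

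**Lemma 4.** *There is a constant $b>0$, depending only on the plant and $\delta$ and bounded for $\delta\le1$, such that*
$$H=\langle U,Z\rangle-\tilde{\mathcal L}-b\delta$$
*has the following properties along every solution.*

*(i) $\dot H=|\dot Z|^2$, and $|Z|+|H|=O(t)$ as $t\to\infty$.*

*(ii) Once $H>0$, the ratio $\Theta=H/|Z|\le\delta$ is nondecreasing.*

*(iii) Put $\alpha=H/|Z|^2$ when $H>0$, and $\alpha=0$ otherwise. Then $\alpha=O(1/t)$ and*
$$\int_1^\infty|\dot Z-\alpha Z|^2\,\frac{dt}t<\infty .$$

**Proof.** Since $\dot Z=\nabla H$, we have $\dot H=|\dot Z|^2$. Therefore
$$|Z(t)-Z(0)|^2\le t\,(H(t)-H(0))\le t\,(\delta|Z(t)|-H(0)),$$
which gives (i).

By (2), $(KG^\top)^2=K\nabla_1^\top\nabla_2^\top$. So the eigenvalues of $KG^\top$ have modulus at most $|K|^{1/2}|\nabla\mathcal L|$. Taking the trace and using (P4), with $c_2=2m\sqrt{c_0}$, we get
$$2|\langle G,K\rangle|\le c_2\sqrt{\mathcal L}\,|\nabla\mathcal L| .$$
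Set $b=2c_2\sqrt{J^*}+c_2^2\delta$. If $|\dot Z|\le\delta$, then $|\nabla\mathcal L|\le2\delta$, and so
$$2|\langle G,K\rangle|\le2c_2\delta\sqrt{\mathcal L}\le\tilde{\mathcal L}+b\delta .$$
In that case $\langle Z,\dot Z\rangle=\langle U,Z\rangle-2\langle G,K\rangle\ge H$. If instead $|\dot Z|>\delta$, then $|Z||\dot Z|\ge\delta|Z|\ge H$. In both cases, $|Z||\dot Z|\ge H$.

When $H>0$, this says that $|\dot Z|\ge\Theta=|\alpha Z|$. It follows that
$$2|Z|\dot\Theta=2|\dot Z|^2-2\langle\dot Z,\alpha Z\rangle\ge|\dot Z-\alpha Z|^2, \tag{12}$$
which proves (ii).

If $H$ ever becomes positive, then $\dot H\ge\Theta^2$ makes it grow at least linearly, so $\alpha\le\delta^2/H=O(1/t)$. The integral in (iii) is then finite by (12), since $|Z|=O(t)$ and $\Theta$ is bounded. If $H\le0$ for all time, then $\alpha=0$ and $\int_0^\infty|\dot Z|^2dt<\infty$. ∎

Call a sequence of times tending to infinity *good* if $\dot Z-\alpha Z\to0$ along it. By Lemma 4(iii), for any fixed $\eta>0$, minimizers of $|\dot Z-\alpha Z|$ over the windows $[t,(1+\eta)t]$ form good sequences as $t\to\infty$.

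**Lemma 5.** *Suppose that, along a good sequence, $J$ is bounded and $\alpha Z\to V$. Put $F=U-V$. Then*
$$V_2V_1=0,\qquad V_1^\top F_1=0,\qquad F_2V_2^\top=0,\qquad F_1V_1^\top=V_2^\top F_2. \tag{13}$$
*If moreover $G\to0$ along the sequence, then*
$$F_2F_1=0. \tag{14}$$

**Proof.** Along the sequence, $\nabla\mathcal L=U-\dot Z\to F$, the matrices $K$ and $G$ are bounded, and $\alpha\to0$. Pass to the limit in the identities
$$\alpha^2K_2K_1=\alpha^2K,\qquad\alpha K_1^\top\nabla_1=\alpha K^\top G,\qquad\alpha\nabla_2K_2^\top=\alpha GK^\top,$$
$$\alpha\nabla_1K_1^\top=\alpha K_2^\top\nabla_2,\qquad\nabla_2\nabla_1=GK^\top G .\qquad∎$$

Let $\lambda(Z)$ be the larger of the smallest singular values of the tall matrices $K_1$ and $K_2^\top$. The function $\lambda$ is $1$-Lipschitz and positively homogeneous, and $|\nabla\mathcal L|\ge\lambda(Z)|G|$.

**Lemma 6.** *Let $\kappa\ge m+n-1$. For almost every $U$, each decomposition $U=V+F$ satisfying (13) and (14) has $\lambda(V)>0$.*

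**Proof.** The condition $\lambda(V)=0$ means that $p=\operatorname{rank}V_1<n$ and $q=\operatorname{rank}V_2<m$. Fix such ranks. A matrix $V$ with $V_2V_1=0$ is specified by the range of $V_1$, then $V_1$ itself, then $V_2$ on the orthogonal complement of that range. These matrices form a semialgebraic set of dimension
$$p(\kappa-p)+pn+q(m+\kappa-p-q).$$

Given $V$, the remaining equations in (13) are linear in $F$. A solution is determined by three pieces of data:

- the map $F_1$ from $\ker V_1$ into $\ker V_1^\top$;
- the map $F_2^\top$ from $\ker V_2^\top$ into $\ker V_2$;
- the matrix $F_1V_1^\top=V_2^\top F_2$, whose columns lie in $\operatorname{range}V_2^\top$ and whose rows lie in $\operatorname{range}V_1$.

So the solution space has dimension at most
$$(n-p)(\kappa-p)+(m-q)(\kappa-q)+pq .$$
The two displayed numbers add up to $(m+n)\kappa$.

Since $p+q\le m+n-2<\kappa$, there is a unit vector $h\in\ker V_1^\top\cap\ker V_2$. Take nonzero $x\in\ker V_1$ and $y\in\ker V_2^\top$. Then $F_1=hx^\top$ and $F_2=yh^\top$ satisfy (13) but not (14). Hence (14) lowers the dimension of every fiber. The pairs $(V,F)$ in question thus form a semialgebraic set of dimension below $(m+n)\kappa$, and their sums form a null set. ∎

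**Proof of Theorem 3(a).** Fix $U\neq0$ as in Lemma 6. The matrices $V$ with $|V|\le\delta$ for which $(V,U-V)$ satisfies (13) and (14) form a compact set. So $\lambda\ge\lambda_0$ on this set, for some $\lambda_0>0$.

Let the columns of $E$ be an orthonormal basis of $\ker U\subset\mathbb R^\kappa$. There are at least $\kappa-(m+n)\ge m+n-1$ of them. By Theorem 2(c), $d(Z_0E)>0$ for almost every $Z_0$. Fix such a $Z_0$ and any plant that it stabilizes.

The matrix $ZE$ does not feel the bias, since $\dot ZE=-\hat GZE$. Lemma 3 therefore applies to it, with some $a\ne0$. Let $x,y$ be unit vectors with $Gx=\|G\|y$ and $G^\top y=\|G\|x$. Then $v_\pm=(x,\pm y)/\sqrt2$ are orthonormal eigenvectors of $\hat G$, with eigenvalues $\pm\|G\|$. Put $\Sigma=ZEE^\top Z^\top$. By Lemma 3,
$$v_+^\top\Sigma v_++v_-^\top\Sigma v_-=x^\top\Sigma_{11}x+y^\top\Sigma_{22}y\ge|a| .$$
Consequently,
$$|\dot Z-\alpha Z|^2\ge|(\hat G+\alpha I)ZE|^2\ge\sum_\pm(\alpha\pm\|G\|)^2\,v_\pm^\top\Sigma v_\pm\ge|a|\,(\|G\|-\alpha)^2 .$$
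So $G\to0$ along every good sequence, and $J\to J^*$ by (P2). Lemma 5 then gives $\liminf\lambda(\alpha Z)\ge\lambda_0$ along it.

Since $\alpha=O(1/t)$, there is $c>0$ with the following property. For every $\eta\in(0,1]$ and all large $t$, some $t'\in[t,(1+\eta)t]$ has $\lambda(Z(t'))\ge2ct$. By Lemma 4(i),
$$|Z(t')-Z(t)|^2\le\eta t\,(H(2t)-H(0))\le C\eta t^2,$$
with $C$ independent of $\eta$. Taking $\eta$ small gives $\lambda(Z(t))\ge ct$ for all large $t$. Then (4) yields
$$\dot{\tilde{\mathcal L}}\le-\tfrac12c^2t^2|G|^2+\tfrac12\delta^2 .$$
By (P2), the set $\{\tilde{\mathcal L}\le1\}$ is forward invariant for large $t$, and the solution enters it along a good sequence. There (P3) gives $\dot{\tilde{\mathcal L}}\le-\frac12\mu c^2t^2\tilde{\mathcal L}+\frac12\delta^2$. Comparison with $C/t^2$ finishes the proof. ∎

**Proof of Theorem 3(b).**

*Step 1: a reference direction.* Put $q=\kappa-n+1$, so that $1\le q\le m-1$. Choose an orthogonal matrix $[O\ \ x]$ with $K^*x\ne0$. Choose $Y\in\mathbb R^{m\times q}$ with orthonormal columns and $K^*x\in\operatorname{range}Y$. Define $U^0$ and a network $Z_s=(K_1,K_2)$ by
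$$U^0_1=\begin{bmatrix}O^\top\\0\end{bmatrix},\quad U^0_2=\begin{bmatrix}0&Y\end{bmatrix},\qquad K_1=\begin{bmatrix}sO^\top\\s^{-1}Y^\top K^*xx^\top\end{bmatrix},\quad K_2=\begin{bmatrix}s^{-1}K^*O&sY\end{bmatrix}.$$
Then $Z_s$ has product $K^*$, and $Z_s/s\to U^0$ as $s\to\infty$.

Let $\mathcal U_\eta$ be the set of unit matrices at distance less than $\eta$ from $U^0/|U^0|$, with $\eta$ small. For $U/|U|\in\mathcal U_\eta$, let $\Pi_U$ be the projector onto the positive eigenspace of
$$D=U_1U_1^\top-U_2^\top U_2 .$$
At $U^0$ we have $D=\operatorname{diag}(I_{n-1},-I_q)$. So $\Pi_U$ is close to $\Pi_0=\operatorname{diag}(I_{n-1},0)$. The line $X_U=\ker(\Pi_UU_1)$ and the $q$-plane $Y_U=\operatorname{range}(U_2(I-\Pi_U))$ depend only on $U/|U|$, and do so continuously.

*Step 2: trapping, uniformly in $\delta\in(0,1]$.* Since $b$ is bounded, we can fix $s$ so large that
$$\frac{\langle U/\delta,Z_s\rangle-2-b}{|Z_s|+1}\ge1-2\eta$$
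whenever $U/\delta\in\mathcal U_\eta$ and $\delta\le1$.

By the Łojasiewicz inequality [13], there is $\vartheta\in(0,1)$ such that $|\nabla\mathcal L|\ge\tilde{\mathcal L}^\vartheta\ge2\tilde{\mathcal L}$ on a ball of radius at most $1$ about $Z_s$. While the solution is in this ball and $\tilde{\mathcal L}>\delta$, we have $|\nabla\mathcal L|\ge2\delta$. Hence
$$\dot{\tilde{\mathcal L}}\le-\tfrac12|\nabla\mathcal L|^2\le-2\delta^2,\qquad|\dot Z|\le\tfrac32|\nabla\mathcal L|\le-\tfrac3{1-\vartheta}\,\tfrac d{dt}\tilde{\mathcal L}^{1-\vartheta}.$$
So there is a neighborhood $\mathcal O$ of $Z_s$, independent of $U$, from which the solution reaches $\tilde{\mathcal L}\le\delta$ without leaving the ball. Shrink $\mathcal O$ so that $\mathcal L<J_1$ on it. Then $\mathcal O\subset\mathcal A$.

When $\tilde{\mathcal L}\le\delta$ is first reached, the choice of $s$ gives $\Theta\ge(1-2\eta)\delta$. By Lemma 4(ii), this persists. Since $\langle U,Z\rangle\ge H$, at all later times
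$$|\alpha Z-U|^2\le\delta^2-\Theta^2\le4\eta\,\delta^2. \tag{15}$$

*Step 3: the limiting constraint.* We claim that
$$\limsup_{t\to\infty}J(K(t))\ge\inf\{J(K):K\in\mathcal S,\ KX_U\subset Y_U\}. \tag{16}$$
We may assume that the left side is finite. Take a good sequence along which $\alpha Z\to V$ and $K\to K_\infty\in\mathcal S$.

By (15), $V/\delta$ is close to $U^0/|U^0|$, so $\operatorname{rank}V_1\ge n-1$ and $\operatorname{rank}V_2\ge q$. As $V_2V_1=0$ and $n-1+q=\kappa$, both are equalities. The orthogonal projector $\Pi$ onto $\operatorname{range}V_1$ is therefore close to $\Pi_0$, and $I-\Pi$ projects onto $\operatorname{range}V_2^\top$.

The second and third equations in (13) give $V_1=\Pi U_1$ and $V_2=U_2(I-\Pi)$. The fourth becomes $(I-\Pi)D\Pi=0$. So $\Pi$ commutes with $D$, and hence with $\Pi_U$. Commuting orthogonal projectors at spectral distance less than $1$ coincide, so $\Pi=\Pi_U$.

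At each time in the sequence, choose a unit vector $x'\in\ker(\Pi K_1)$. Then
$$Kx'=K_2(I-\Pi)K_1x'\in\operatorname{range}(K_2(I-\Pi)).$$
The matrices $\alpha\Pi K_1$ and $\alpha K_2(I-\Pi)$ have ranks at most $n-1$ and $q$. They converge to $V_1$ and $V_2$, which have exactly these ranks. So the kernels of the former converge to $X_U$, and the ranges of the latter converge to $Y_U$. Thus $K_\infty X_U\subset Y_U$, which proves (16).

*Step 4: choice of directions.* Since $q<m$ and $K^*x\neq0$, an arbitrarily small tilt of $Y$ removes $K^*x$ from its range. Applying this tilt to $U^0$ gives a direction in $\mathcal U_\eta$ with $K^*X_U\not\subset Y_U$. The same holds on a compact neighborhood of that direction inside $\mathcal U_\eta$. Let $\mathcal U$ be the interior of this neighborhood.

The union of the subspaces $\{K:KX_U\subset Y_U\}$ over the compact neighborhood is closed and does not contain $K^*$. By (P1), there is $c>0$ with $J\ge J^*+c$ at all its stabilizing points. Together with (16), this completes the proof. ∎
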